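# On Optimal Stimulation in Living Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In bootstrap percolation on a random directed graph with given degrees, the final fraction of fired neurons may jump when the stimulated fraction reaches a critical value $\alpha_c$. We ask how many well-chosen additional neurons set off the jump when the stimulus falls short by $\delta$. For bounded degrees, a nondegenerate jump and small fixed $\delta$, the answer for $n\to\infty$ neurons is of order $n\delta^{3/2}/\sqrt{\log(1/\delta)}$. The logarithm arises because different avalanches in a directed graph can share a trigger. It also appears in plain reachability: in a critical directed configuration model with bounded degrees and a positive fraction of sources and of sinks, the largest set reachable from one vertex has order $n^{2/3}(\log n)^{1/6}$.

## 1 Introduction

When a culture of neurons is stimulated electrically, some neurons fire at once and then excite others. Experiments show that the total response jumps as the stimulus is increased [5, 6]. The standard model is bootstrap percolation on a random directed graph. Each neuron is stimulated independently with probability $\alpha$, any other neuron fires once $\Omega$ of its inputs have fired, and firing is permanent. Amini [3], extending Balogh and Pittel [4], found the limiting fraction of fired neurons when the degrees are prescribed.

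Suppose that the stimulus is just too weak, $\alpha=\alpha_c-\delta$. By Amini's theorem, the number of additional random neurons needed to cause the jump is of order $\delta n$. How many are needed if we know the wiring and may choose them? We determine the order of this number. We also determine the order of the largest avalanche that $k$ neurons can start in a critical network with $\Omega=1$.

The general problem of choosing seeds was posed by Kempe, Kleinberg and Tardos [14]. For undirected sparse random graphs, Guggiola and Semerjian [11] give cavity predictions for the smallest contagious set, and Schmidt, Pfister and Zdeborová [16] analyse a greedy algorithm. Near the $k$-core threshold, Goltsev, Dorogovtsev and Mendes [10] observed that the vertices on the verge of removal form critical clusters, and Sato [15] studied the deletion of a random edge. Eckmann et al. [8] studied the neurons which fire first in a burst. Reachability in random digraphs goes back to Karp [13], and the critical strong components were described by Goldschmidt and Stephenson [9] and by Donderwinkel and Xie [7]. We know of no earlier determination of either of our two quantities.

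### 1.1 Notation and definitions

As in [3], vertex $v$ has in-degree $d_v^+$ and out-degree $d_v^-$. It carries that many *in-stubs* and *out-stubs*, and the configuration model matches the in-stubs with the out-stubs uniformly at random. Parallel edges count with multiplicity. We write $\langle S\rangle$ for the set of vertices which eventually fire when $S$ is stimulated. An event holds w.h.p. if its probability tends to one as $n\to\infty$, and $a\asymp b$ means that $a/b$ lies between positive constants.

**Condition 1.** There are $n$ vertices, and all degrees are at most a constant $\Delta$. The empirical law of $(d_v^+,d_v^-)$ converges to the law $P$ of a pair $(D_{in},D_{out})$ with $\mathbb ED_{in}=\mathbb ED_{out}=\lambda>0$.

Define
$$g(y)=\mathbb E\big[D_{out}\mathbf 1(\mathrm{Bin}(D_{in},1-y)<\Omega)\big],\qquad f_\alpha(y)=\lambda y-(1-\alpha)g(y),$$
$$\varphi(\alpha,y)=1-(1-\alpha)\,\mathbb P(\mathrm{Bin}(D_{in},1-y)<\Omega).$$
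Let $y^*_\alpha$ be the largest zero of $f_\alpha$ in $[0,1]$. Amini's theorem gives $\varphi(\alpha,y_\alpha^*)$ as the limiting fired fraction, unless $y^*_\alpha$ is a positive local minimum point of $f_\alpha$.

We work next to this excluded case. Call $\alpha_c\in(0,1)$ a *nondegenerate ignition point* if $y_c=y^*_{\alpha_c}$ lies in $(0,1)$ and
$$f'_{\alpha_c}(y_c)=0,\qquad f''_{\alpha_c}(y_c)>0.$$
Let $y_+$ be the largest zero of $f_{\alpha_c}$ in $[0,y_c)$. As $\alpha$ crosses $\alpha_c$, the fired fraction jumps from $\Phi_-=\varphi(\alpha_c,y_c)$ to at least $\Phi_+=\varphi(\alpha_c,y_+)$.

### 1.2 Statement of results

Fix $\beta\in(\Phi_-,\Phi_+)$, and let $S_\alpha$ be the randomly stimulated set. Put
$$K_n(\alpha)=\min\{|S|:\ |\langle S_\alpha\cup S\rangle|\ge\beta n\}.$$

**Theorem 1.** *Assume Condition 1, and let $\alpha_c$ be a nondegenerate ignition point. There are $c,C,\delta_0>0$ such that for every fixed $\delta\in(0,\delta_0)$, w.h.p.*
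$$\frac{c\,n\,\delta^{3/2}}{\sqrt{\log(1/\delta)}}\le K_n(\alpha_c-\delta)\le\frac{C\,n\,\delta^{3/2}}{\sqrt{\log(1/\delta)}}.$$

When $\Omega=1$, the set $\langle S\rangle$ consists of the vertices reachable from $S$. Put $R_n(k)=\max_{|S|\le k}|\langle S\rangle|$.

**Theorem 2.** *Assume Condition 1 and $\Omega=1$. Suppose that $\mathbb P(D_{in}=0<D_{out})>0$, that $\mathbb P(D_{out}=0<D_{in})>0$, and that*
$$\sum_v d_v^+d_v^-\Big/\sum_v d_v^+=1+O(n^{-1/3}).$$
*For every $\varepsilon>0$ there is $C$ such that, for all large $n$ and each $1\le k\le n/2$, with probability at least $1-\varepsilon$,*
$$C^{-1}\le\frac{R_n(k)}{n^{2/3}k^{1/3}(\log(n/k))^{1/6}}\le C.$$

In particular, the largest out-component has order $n^{2/3}(\log n)^{1/6}$. By contrast, the largest component of the critical Erdős–Rényi graph has order $n^{2/3}$ [2]. We do not identify the constants, and we do not treat unbounded degrees.

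Here is the heuristic behind both theorems. Suppose that the branching ratio is about $1-1/H$; in Theorem 1, $H\asymp\delta^{-1/2}$. A large avalanche has about $H^2$ vertices, and ignition takes about $n/H^3$ of them. In a directed graph, two different avalanches may have common triggers. If each avalanche has $xH^2$ triggers, we can pair them so that each pair has about $x^4H^2$ common triggers. This can be repeated about $\log_4\log H$ times. Each repetition halves the number of seeds, which saves a factor $\sqrt{\log H}$. Our lower bound shows that no strategy saves more, even one which uses neurons that need several inputs.

### 1.3 Examples

Let all in-degrees and out-degrees be $3$, and let $\Omega=2$. Then $f_\alpha(y)=3y[1-(1-\alpha)(3y-2y^2)]$. Theorem 1 applies with $\alpha_c=1/9$, $y_c=3/4$, $\Phi_-=1/4$ and $\Phi_+=1$. So the gain from choosing neurons does not require hubs. Theorem 2 applies, for instance, when the degree pairs $(0,2)$, $(2,0)$ and $(2,2)$ each occur $n/3$ times.

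### 1.4 Organization of the paper

Section 2 states two propositions on near-critical networks and collects the tools. Section 3 proves the first proposition, which shows that few seeds cannot suffice. Section 4 proves the second, which constructs good seeds. The theorems are deduced in Section 5.

## 2 Preliminaries

### 2.1 Near-critical networks

A *network* is a directed configuration model with $m$ edges in which each vertex has a threshold $r_v\in\{1,2,\dots,\infty\}$. A *relay* is a vertex with $r_v=1$ and $d_v^+,d_v^-\ge1$. The branching ratio is
$$\nu=\frac1m\sum_{v\text{ relay}}d_v^+d_v^-.$$
In a *$(\Delta,\gamma)$-network*, the degrees are at most $\Delta$, the non-relays own at least $\gamma m$ in-stubs and at least $\gamma m$ out-stubs, and $\nu\ge1-\gamma/2$.

In such a network, the sums of $(d_v^+-1)d_v^-$ and of $d_v^+(d_v^--1)$ over relays are each at least $\gamma m/2$. Hence at least $\gamma m/(2\Delta^2)$ relays have in-degree at least two, and at least that many have out-degree at least two.

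Throughout, $H$ is a power of two.

**Proposition 3.** *Given $\Delta,\gamma,\varepsilon>0$, there is $C$ with the following property. Consider a $(\Delta,\gamma)$-network, with $H\ge C$ and $m\ge CH^3$. Suppose that either*

*(a) $\nu\le1-1/H$, or*

*(b) all thresholds equal one and $\nu\le1+1/H$.*

*Then with probability at least $1-\varepsilon$, every $S$ with $|\langle S\rangle|\ge Cm/H$ satisfies $|S|\ge m/(CH^3\sqrt{\log H})$.*

**Proposition 4.** *Given $\Delta,\gamma$, there is $c_0>0$ such that for every $\theta\in(0,1]$ and $\varepsilon>0$ there is $C$ with the following property. Consider a $(\Delta,\gamma)$-network with $H\ge C$, $m\ge CH^3$ and $|\nu-1|\le1/H$. One can reveal $T=\lfloor\theta m/H\rfloor$ edges and choose a set $S$, leaving the rest of the matching uniform, so that with probability at least $1-\varepsilon$:*

1. *$|S|\le\lceil Cm/(H^3\sqrt{\log H})\rceil$;*
2. *the endpoints of revealed edges which $S$ fires through revealed edges own at least $c_0\theta m/H^2$ unmatched out-stubs.*

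In the proofs, $H$ and $m/H^3$ are taken as large as needed. Unnamed constants $c,C$ depend only on $\Delta$ and $\gamma$, and in Lemma 6 and Section 3 also on $\varepsilon$.

### 2.2 The Markov chain

We run the chain of [3] in continuous time, in the manner of Janson and Łuczak [12]. Give each unmatched in-stub an independent uniform clock in $[0,1]$. When a clock rings, match its in-stub to a free out-stub of a fired vertex, and fire the receiving vertex if its threshold is reached. Stop when the fired vertices have no free out-stub.

The next in-stub is always uniform among the unmatched ones. So this procedure produces the final fired set and leaves a uniform matching of the remaining stubs.

Classify vertices by their degrees, their threshold and whether they are stimulated. In each class, count those with $i$ rung clocks at time $u$. By the Glivenko–Cantelli theorem, these counts are within $o_p(n)$ of their means, uniformly in $u$.

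### 2.3 Long paths

An in-stub is *$h$-long* if it is matched to the last vertex of a directed path of $h$ distinct relays. An out-stub is $h$-long if it is matched to the first vertex of such a path. Every stub is $0$-long.

**Lemma 5.** *In a $(\Delta,\gamma)$-network with $\nu\le1+1/H$ and $m\ge H^3$, a given stub of a non-relay is $h$-long with probability at most $C/h$, for $1\le h\le H$.*

*Proof.* By symmetry, consider an in-stub $a$, and call the probability $q_h$. There are at least $\gamma m$ non-relay in-stubs, and they are exchangeable. Apply $\mathbb EY^2\ge(\mathbb EY)^2$ to the number $Y$ of $h$-long ones. This shows that two given ones are both $h$-long with probability at least $q_h^2-Cq_h/m$.

For a relay $v$, let $E_v$ be the event that an in-stub of $v$ is $h$-long through a path avoiding $v$. Exchange the partners of the in-stubs of $v$ with those of $d_v^+$ fixed non-relay in-stubs. This preserves the law and the edges between the other relays. Hence
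$$\mathbb P(E_v)\le d_v^+q_h-\mathbf 1(d_v^+\ge2)(q_h^2-Cq_h/m).$$

Let $b$ be an out-stub of $v$, and suppose that $E_v$ holds and $b$ is matched to $a$. Fix $h$ edges witnessing $E_v$. Exchange the partners of $a$ and $a'$, where $a'$ is any of the $m-h$ in-stubs not on these edges. The event $E_v$ persists, and $a'$ can be recovered as the new partner of $b$. So
$$\mathbb P(E_v,\ b\text{ is matched to }a)\le\mathbb P(E_v)/(m-h).$$

Summing over $v$ and $b$ gives $q_{h+1}\le(1+C/H)\,q_h(1-cq_h)$. Thus $1/q_{h+1}\ge(1+C/H)^{-1}(1/q_h+c)$, and iteration proves the lemma. ∎

For $0\le j\le\log_2H$, put $h_j=\lfloor2^{-j-1}H\rfloor$. Let $\mathcal T$ be the event that, for every such $j$, at most $A(j+1)^22^jm/H$ stubs of non-relays are $h_j$-long. By Lemma 5 and Markov's inequality, we can fix $A=A(\Delta,\gamma,\varepsilon)$ so that $\mathbb P(\mathcal T)\ge1-\varepsilon/4$.

**Lemma 6.** *Let $W$ be a set of at most $m/H$ vertices. Let $F$ be a partial matching of stubs which belong to $W$ or to relays. Let $a_1,\dots,a_D$ be distinct stubs of $W$ not used by $F$. The probability that $F$ is present, $\mathcal T$ holds, and each $a_i$ is $h_{j_i}$-long through a path avoiding $W$ is at most*
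$$\mathbb P(F\text{ is present})\prod_{i=1}^D\frac{C(j_i+1)^22^{j_i}}H.$$

*Proof.* Let $I$ consist of the in-stubs among the $a_i$ and the in-stubs of non-relays outside $W$. Define $O$ likewise for out-stubs. We have $D\le2\Delta m/H$, and both sets have at least $\gamma m/2+D$ elements.

Let $I_j\subset I$ and $O_j\subset O$ be the stubs which are $h_j$-long through a path avoiding $W$. On $\mathcal T$,
$$|I_j|,\ |O_j|\le(A+2\Delta)(j+1)^22^jm/H\quad\text{for all }j.\tag{1}$$

Relabel the matching by independent uniform permutations of $I$ and of $O$. This preserves its law, the presence of $F$, and the edges between relays outside $W$. It moves the sets $I_j$ by the first permutation and the sets $O_j$ by the second, so it also preserves (1). Now reveal the preimages of the $a_i$ one at a time. Given (1), each lies in its required set with conditional probability at most $C(j_i+1)^22^{j_i}/H$. ∎

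We also need a standard estimate for random walks.

**Lemma 7.** *Let $\xi_1,\xi_2,\dots$ be i.i.d. in $\{0,\dots,\Delta\}$, with $\mathbb P(\xi_1=0)\ge\gamma/2$ and $|\mathbb E\xi_1-1|\le C/H$. Put $Z_t=\sum_{u\le t}(\xi_u-1)$. For large $H$ and $1\le t\le2H^2$,*
$$\mathbb P(Z_1,\dots,Z_t\ge0)\asymp t^{-1/2}.$$

*Proof.* Put $Y=1+Z$, and let $\zeta$ be its exit time from $(0,x)$. For a large constant $C'$, both $e^{C'Y/H}$ and $e^{-C'Y/H}$ are submartingales. Optional stopping gives $\mathbb P(Y_\zeta\ge x)\asymp1/x$ for $2\le x=O(H)$.

If $x\le cH$, the drift of $Y^2$ before time $\zeta$ is bounded below by a positive constant, so $\mathbb E\zeta\le Cx$. Taking $x\asymp\sqrt t$ gives the upper bound $C/x+Cx/t\le C/\sqrt t$.

For the lower bound, let $x$ be a large constant multiple of $\sqrt t$. By Kolmogorov's inequality, the walk started at or above $x$ stays positive for $t$ steps with probability at least $1/2$. ∎

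## 3 Proof of Proposition 3

Let $\theta>0$ be a small constant, to be fixed in Lemma 8. Unnamed constants do not depend on it. *Mark* each vertex with probability $p=\theta/H^2$, independently of everything else. Set
$$N_0=\rho m/H^3,\qquad\text{where }\rho=\theta\text{ in case (a) and }\rho=1\text{ in case (b)}.$$
We first prove an isoperimetric inequality for certain subgraphs. We then apply it to the complements of balls around the seeds.

### 3.1 Diagrams

A *diagram* consists of a set $W$ of *nodes*, together with links and tails.

- The *links* are directed paths between nodes, with disjoint edges and disjoint interiors. Their interior vertices are relays outside $W$. The *depth* of a link with $\ell$ edges is the least $j\ge0$ with $\ell>2^{-j-1}H$. Such a link has at least $h_j$ interior vertices.
- The *tails* are stubs of nodes which are not used by links. Each tail is assigned a depth $j\in\{0,\dots,\log_2H\}$, and must be $h_j$-long through a path avoiding $W$.

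The degree $d(v)$ of a node counts its link ends and its tails. We require $d(v)\ge3$ for unmarked nodes and $d(v)\ge1$ for marked ones. Define
$$X=\sum_{v\in W}(d(v)-3)_+,\qquad\tau=\frac1{N_0}\sum_{\text{tails}}j,\qquad w=\frac1{N_0}\Big(\sum_{\text{links}}j+X\log_2H\Big).$$

A diagram is *admissible* if it has between $N_0$ and $15N_0$ nodes and, in addition:

- in case (a), it has at most $N_0/2$ tails;
- in case (b), it has at least $N_0$ marked nodes.

**Lemma 8.** *If $\theta$ is small enough, then with probability at least $1-\varepsilon/2$ every admissible diagram satisfies*
$$\tau\ge w-\sqrt w+9.\tag{2}$$

*Proof.* In case (b), replace each link of depth $0$ by two tails of depth $0$. This does not change the degrees, $\tau$, $w$ or admissibility. So in that case we may assume that all links have at most $H/2$ edges.

We use a union bound on the event $\mathcal T$. Suppose that there are $N$ nodes, of which $L$ are marked, and that there are $M$ links and $D$ tails. The nodes, the marked ones among them and the roles of their stubs can be chosen in at most $C^N(m/N)^N$ ways. The link ends can be paired in $M!\le(\Delta N)^M$ ways. The marks cost a factor $p^L$.

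Now fix the lengths of the links, and let $s$ be their total number of interior vertices. Write $(m)_s=m(m-1)\cdots(m-s+1)$, and let $n_R\le(1-\gamma)m$ be the number of relays. By Maclaurin's inequality, the interior vertices and their stubs can be chosen in at most
$$(n_R)_s(\nu m/n_R)^s\le\nu^s(m)_s$$
ways. Each choice is present with probability $1/(m)_{s+M}$. Since $s\le n_R$ and $M\le\gamma m/2$, these choices contribute at most $\nu^s(2/(\gamma m))^M$. In both cases (a) and (b), the sum of $\nu^{\ell-1}$ over the allowed lengths of depth $j$ is at most $2^{1-j}H$.

Lemma 6 accounts for the tails. For given depths and given values of $N,L,M,D,X$, we obtain the bound
$$C^{N_0}\Big(\frac m{N_0}\Big)^N\Big(\frac{N_0H}m\Big)^Mp^LH^{-D}\prod_{\text{links}}2^{-j}\prod_{\text{tails}}(j+1)^22^j.\tag{3}$$

Substitute $N_0=\rho m/H^3$ and $p=\theta/H^2$. The exponent of $H$ is then
$$3N-2M-D-2L=\sum_{v\in W}\big(3-d(v)-2\cdot\mathbf 1(v\text{ marked})\big)\le-X.$$
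The powers of $\rho$ and $\theta$ give $\rho^{M-N}\theta^L$, which is at most $\theta^{N_0/4}$. In case (b), this is because $L\ge N_0$. In case (a), it is because
$$M-N+L=\sum_{v\in W}\Big(\frac{d(v)}2-1+\mathbf 1(v\text{ marked})\Big)-\frac D2\ge\frac{N-D}2\ge\frac{N_0}4.$$
Thus (3) is at most
$$(C\theta^{1/4})^{N_0}\,2^{N_0(\tau-w)}\prod_{\text{tails}}(j+1)^2.$$

Suppose that (2) fails. Then $2^{N_0(\tau-w)}\le2^{N_0(9-\sqrt w)}$, and the sum of all depths is at most $N_0(2w+9)$. There are at most $30\Delta N_0$ links and tails. By the arithmetic–geometric mean inequality,
$$2^{-N_0\sqrt w}\prod_{\text{links, tails}}(j+1)^4\le\big(2^{-\sqrt w}(2w+10)^{120\Delta}\big)^{N_0}\le C^{N_0}.$$
So in this case (3) is at most $(C\theta^{1/4})^{N_0}\prod_{\text{links, tails}}(j+1)^{-2}$.

Summing over the depths and the five parameters only changes $C$. For small $\theta$, the total is at most $2^{-N_0}\le\varepsilon/4$. Adding the probability that $\mathcal T$ fails proves the lemma. ∎

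### 3.2 A witness for a large avalanche

Let $S$ be a smallest set with $|\langle S\rangle|\ge(1+6/\theta)m/H$, chosen without looking at the marks. Put $k=|S|$. We may assume that $k\le m/H$.

The expected number of marked vertices in $\langle S\rangle\setminus S$ is at least $6N_0$. So with probability at least $1-\varepsilon/4$ there are at least $N_1=\lceil2N_0\rceil$ of them. Assume this and the conclusion of Lemma 8. The rest of the argument is deterministic.

Each $v\in\langle S\rangle\setminus S$ keeps one edge from an earlier fired vertex if $r_v=1$, and two such edges otherwise. In the second case, call $v$ a *gate*. For $Q\subset\langle S\rangle$, let $\Gamma(Q)$ be the acyclic graph formed by $Q$ and its ancestors along kept edges. Let $\sigma(Q)$ count the vertices of $\Gamma(Q)\setminus S$ which are marked or are gates. The function $\sigma$ is subadditive.

We choose $Q$ by the argument of Aizenman and Lebowitz [1]. If some vertex $v$ has $\sigma(\{v\})\ge N_1$, take an earliest such vertex, call it *exceptional*, and put $Q=\{v\}$. Otherwise, add marked vertices of $\langle S\rangle\setminus S$ to $Q$ one at a time until $\sigma(Q)\ge N_1$. Either way,
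$$N_1\le\sigma:=\sigma(Q)<2N_1.$$

Write $\Gamma=\Gamma(Q)$. Let $U_0$ consist of the seeds in $\Gamma$ and the exceptional vertex, if there is one. Declare as nodes the vertices of $U_0$, the marked vertices of $\Gamma$, and the vertices of total degree at least three in $\Gamma$. Every other vertex of $\Gamma$ has one incoming and one outgoing edge in $\Gamma$, and so is a relay. Hence $\Gamma$ splits into links between nodes.

Every gate is a node, so at least $\sigma-1$ nodes lie outside $U_0$. In case (b) there are no gates, so at least $\sigma-1$ of these nodes are marked. Equating the sums of in-degrees and out-degrees shows that the number of vertices of out-degree at least two is at most the number of gates plus the number of sinks. Hence at most $3\sigma+1\le15N_0$ nodes lie outside $U_0$.

### 3.3 Removing balls around the seeds

Let $U_i$ be the set of nodes within $i$ links of $U_0$, **ignoring directions**. Form a diagram $\mathcal D_i$ from the nodes outside $U_i$ and the links between them. Each link with exactly one end outside $U_i$ becomes a tail of the same depth at that end. The remaining nodes keep their degrees.

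Write $D_i,X_i,\tau_i,w_i$ for the parameters of $\mathcal D_i$, and put $b=4\Delta k$. Then $D_0\le b$ and $|U_{i+1}\setminus U_i|\le D_i$. Moreover,
$$D_{i+1}\le\sum_{v\in U_{i+1}\setminus U_i}(d(v)-1)\le2D_i+X_i-X_{i+1}.\tag{4}$$

We may assume that $6b\le N_0$, since otherwise there is nothing to prove. Then $\mathcal D_0$ is admissible, and (2) gives
$$\frac{X_0\log_2H}{2N_0}\le\frac{w_0}2\le\tau_0\le\frac{b\log_2H}{N_0}.\tag{5}$$
So $X_0\le2b$, and (4) yields $D_i\le3b\,2^i$.

Let $G$ be the largest integer with $3b\,2^G\le N_0/2$. For $i\le G$, both $D_i$ and $|U_i\setminus U_0|$ are at most $N_0/2$. So $\mathcal D_i$ is admissible.

Every tail of $\mathcal D_{i+1}$ comes from a link of $\mathcal D_i$ which is not a link of $\mathcal D_{i+1}$. Therefore, for $i<G$,
$$w_i\ge w_{i+1}+\tau_{i+1}\ge2w_{i+1}-\sqrt{w_{i+1}}+9.$$

Put $\psi(w)=w-2\sqrt w+2$. This function is at least $1$ and is increasing on $[1,\infty)$. Since $\sqrt{2w-\sqrt w+9}\le\sqrt{2w}+3$, we have
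$$\psi(2w-\sqrt w+9)\ge2w-(1+2\sqrt2)\sqrt w+5\ge2\psi(w).$$
Hence $\psi(w_i)\ge2\psi(w_{i+1})$. Using (2) and (5) once more,
$$\frac{b\log_2H}{N_0}\ge\tau_0\ge\psi(w_0)\ge2^G>\frac{N_0}{12b}.$$
Thus $k\ge cN_0/\sqrt{\log H}$, which proves Proposition 3. ∎

## 4 Proof of Proposition 4

We explore a depth-first forest against the direction of the edges, and reveal the other edges afterwards. This order of exposure is borrowed from [7, 9].

### 4.1 The exploration

Keep a stack of in-stubs, initially empty. At step $t=1,\dots,T$, remove the top stub $a_t$. If the stack is empty, let $a_t$ be an unused in-stub of a non-relay.

If $a_t$ is matched to a relay not yet discovered, reveal this edge, call the relay $v_t$, and put its in-stubs on the stack. Otherwise, call the step *idle*, and **do not reveal the partner of $a_t$**.

Let $\pi_{j,j'}m$ be the number of out-stubs of relays with in-degree $j$ and out-degree $j'$. Given the past, step $t$ discovers such a relay with probability at least $\pi_{j,j'}-\Delta/H$. It is idle with probability at least $\gamma/2$. Using independent extra randomness, we can therefore give the steps i.i.d. labels:

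- the label $(j,j')$, with probability $(\pi_{j,j'}-\Delta/H)_+$, given only to steps which discover such a relay;
- the label "idle", with probability $\gamma/2$, given only to idle steps;
- the label "void" otherwise.

Put $\xi_t=j$ if the label is $(j,j')$, and $\xi_t=0$ otherwise. Lemma 7 applies to these variables.

Call $t$ a *port time* if its label is $(j,j')$ with $j'\ge2$. This has probability at least $c$. The *port* of $t$ is a fixed out-stub of $v_t$ other than the partner of $a_t$.

Say that $s$ *covers* $u\ge s$ if $Z_t\ge Z_{s-1}$ for all $t\in[s,u]$. Step $t$ puts at least $\xi_t$ stubs on the stack. So if $s$ covers $u$, then each of $a_{s+1},\dots,a_u$ belongs to a relay which reaches $v_s$ along revealed edges between relays.

Let $1\le x\le H^2$, and let $V$ count the port times in $[1,x]$ which cover $2x$. Lemma 7 gives $\mathbb EV\ge c\sqrt x$. If $s<s'$ are both counted, then $s$ covers $s'-1$ and $s'$ covers $2x$. These two events are independent, so
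$$\mathbb EV^2\le\mathbb EV+C\sum_{s<s'\le x}(s'-s)^{-1/2}x^{-1/2}\le Cx.$$
By the Paley–Zygmund inequality, there is $c_1=c_1(\Delta,\gamma)\in(0,\gamma/4]$ such that
$$\mathbb P(V\ge c_1\sqrt x)\ge4c_1.\tag{6}$$

### 4.2 Good cells

Let $B$ be a large integer, depending on $\Delta,\gamma,\theta,\varepsilon$. Put
$$x_i=H^22^{-B(4^i-2^i)},\qquad\ell_0=\big\lceil c_1\lfloor T/(2H^2)\rfloor\big\rceil.$$
Let $r$ be the largest integer with $B4^r\le\log_2H$ and $2^{r+2}\le\ell_0$. For $i\le r$ we have $x_i\ge H$. Also,
$$x_i/x_{i+1}\ge4^B,\qquad x_i^2/\sqrt{x_{i+1}}=H^32^{B2^i}.\tag{7}$$

A *cell of level $i$* is an integer interval $(2ax_i,2(a+1)x_i]\subset[1,T]$ with $a\in\mathbb Z$. Its first half is its *head*, and its second half is its *body*. The *ports of the cell* are the ports of those port times in its head which cover its last time.

Define good cells downwards from level $r$. A cell of level $i$ is *good* if:

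1. it has at least $c_1\sqrt{x_i}$ ports;
2. its body contains at least $c_1x_i$ labels "idle";
3. when $i<r$, at least a fraction $c_1$ of the cells of level $i+1$ in its body are good.

Goodness depends only on the labels inside the cell. We claim that each cell is good with probability at least $2c_1$. The first requirement has probability at least $4c_1$ by (6). The second fails with probability at most $c_1$ by Chebyshev's inequality. So does the third, by downward induction, (7) and Chebyshev's inequality. This proves the claim.

Consequently, with probability at least $1-\varepsilon/4$ there are at least $\ell_0$ good cells of level $0$. Select $\ell_0$ of them.

### 4.3 The hidden edges

Given the exploration and the labels, the partners of the idle stubs form a uniformly random injective assignment, subject to one restriction. The partner of an idle stub $a_t$ must be an unrevealed out-stub of a non-relay or of a relay discovered before time $t$.

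We shall ask whether an idle stub is matched into a given set of ports, and reveal its partner only if it is. A negative answer just shrinks the set allowed for that stub. So the assignment stays uniform subject to the restrictions, and every allowed set contains all the non-relay out-stubs.

Given all the other partners, a hidden partner is therefore uniform on a set of size between $\gamma m/2$ and $m$. This has two consequences at every stage.

**(H1)** A port which is not on a revealed edge is used by a hidden edge with conditional probability at most $2T/(\gamma m)\le2/(\gamma H)$.

**(H2)** Let $a_t$ be an idle stub not yet queried. Let $\mathcal P$ be a set of ports of times before $t$, none on a revealed edge. Then $a_t$ is matched into $\mathcal P$ with conditional probability at least $|\mathcal P|/(2m)$.

### 4.4 Merging

At level $i$ we keep a family of good cells of level $i$, called *active*. Each carries a *load* of $2^i$ selected cells of level $0$, and the loads are disjoint. We maintain the following property.

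> For every $t$ in the body of an active cell, the owner of $a_t$ is a relay. Along revealed edges between relays, it reaches the owners of all ports of all cells in the load.

At level $0$, each selected cell is active and is its own load. The property holds by the definition of covering.

Suppose that $i<r$ and that $\ell_i$ cells are active at level $i$. Call the first $\lfloor\ell_i/2\rfloor$ of them *early* and the last $\lfloor\ell_i/2\rfloor$ *late*. Treat the late cells in turn.

For a late cell $Q_1$, let $\mathcal P$ consist of the ports of the good cells of level $i+1$ in the bodies of the early cells not yet paired. Query the idle stubs in the body of $Q_1$ until one is found to be matched into $\mathcal P$.

Suppose that it is matched to a port of a cell $Q'$ in the body of the early cell $Q_2$. Pair $Q_1$ with $Q_2$, and make $Q'$ active at level $i+1$, with the union of their loads. The property holds for $Q'$. Indeed, the owner of a stub in the body of $Q'$ reaches the load of $Q_2$, because $Q'$ lies in the body of $Q_2$. It also reaches the owner of the port just found, and through the new edge it reaches the load of $Q_1$.

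Only stubs of late cells are queried, and new active cells lie inside early ones. So no stub is queried twice. Each revealed port lies in the head of the cell it made active, so no port of $\mathcal P$ is on a revealed edge. Thus (H2) applies.

Each unpaired early cell contributes at least $cx_i/\sqrt{x_{i+1}}$ ports to $\mathcal P$. By (7), a late cell which faces at least $j$ unpaired early cells fails to be paired with probability at most $e^{-j\mu_i}$, where
$$\mu_i=\frac{c\,x_i^2}{m\sqrt{x_{i+1}}}=\frac{cH^3}m\,2^{B2^i}.$$
The $j$th late cell from the end faces at least $j$ such cells. So the number $F_i$ of failures has mean at most $\sum_{j\ge1}e^{-j\mu_i}\le1/\mu_i$, and
$$\mathbb E\sum_{i<r}2^{i+1}F_i\le C2^{-B}m/H^3.$$

Since $\ell_0\ge c\theta m/H^3$, we can fix $B$ so that $\sum_{i<r}2^{i+1}F_i\le\ell_0/2$ with probability at least $1-\varepsilon/4$. As $\ell_{i+1}\ge(\ell_i-1)/2-F_i$, we then have
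$$2^r\ell_r\ge\ell_0-2^r-\ell_0/2\ge\ell_0/4.$$

Take $\lceil2^{-r-3}\ell_0\rceil$ active cells of level $r$. For each, put into $S$ the owner of one stub in its body. By the maximality of $r$, either $|S|=1$ or $2^{r+1}>\sqrt{(\log_2H)/B}$. This proves the first assertion of the proposition.

The loads of these cells contain at least $\ell_0/8$ cells of level $0$, which have at least $c_1\ell_0H/8$ ports in all. The set $S$ fires their owners. These ports lie in heads of level $0$, so no merging edge uses them.

Finally, reveal the partners of all the idle stubs. Exactly $T$ edges are now revealed, and the rest of the matching is uniform. By (H1) and Markov's inequality, at least half of the ports remain unmatched with probability at least $1-\varepsilon/4$. Their number is at least $c_0\theta m/H^2$, where $c_0$ depends only on $\Delta$ and $\gamma$. ∎

## 5 Proofs of Theorems 1 and 2

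### 5.1 Proof of Theorem 1

Put $\alpha=\alpha_c-\delta$ and $y^*=y^*_\alpha$. Constants are now independent of $\delta$. We have $f_\alpha=f_{\alpha_c}-\delta g$, and on $[y_c,1]$ we have $f_{\alpha_c}(y)\asymp(y-y_c)^2$ and $g\asymp1$. Hence
$$y^*-y_c\asymp\sqrt\delta,\qquad\eta:=f'_\alpha(y^*)/\lambda\asymp\sqrt\delta.\tag{8}$$

**The residual network.** Run the chain of Section 2.2 from $S_\alpha$. Until it stops, the fired vertices have $nf_\alpha(1-u)+o_p(n)$ free out-stubs at time $u$. By (8), $f_\alpha$ changes sign at $y^*$, so the chain stops at time $1-y^*+o_p(1)$. As in [3], the number of unfired vertices with degrees $(j,k)$ and $i<\Omega$ matched in-stubs is then
$$n(1-\alpha)P(j,k)\binom ji(1-y^*)^i(y^*)^{j-i}+o_p(n).\tag{9}$$

The unmatched stubs form a network with $m=\lambda y^*n+o_p(n)$ edges. A vertex counted in (9) has in-degree $j-i$, out-degree $k$ and threshold $\Omega-i$. We keep the fired vertices, with out-degree $0$ and threshold $\infty$. Summing (9) with $i=\Omega-1$ and weight $(j-i)k$ gives
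$$\nu=(1-\alpha)g'(y^*)/\lambda+o_p(1)=1-\eta+o_p(1).$$

Necessarily $\Omega\ge2$, since $f_{\alpha_c}$ is concave when $\Omega=1$. Since $g'(y_c)>0$, we have $P(j,k)>0$ for some $j\ge\Omega$ and $k\ge1$. The vertices of this type with $i=0$ are not relays. So w.h.p. we have a $(\Delta,\gamma)$-network, with $\gamma$ independent of small $\delta$. We condition on its degrees and thresholds.

Exchanging the partners of two in-stubs changes $K_n$ by at most two, because we can stimulate the two vertices which receive the altered edges. By the Azuma–Hoeffding inequality for random permutations, $K_n$ is within $O_p(\sqrt n)$ of its conditional mean. It therefore suffices to prove each bound with conditional probability at least $1/2$. We use both propositions with $\varepsilon=1/4$.

**Lower bound.** Choose $H$ with $2/\eta\le H<4/\eta$, so that $\nu\le1-1/H$. At most $n\Phi_-+o_p(n)$ vertices have fired so far. A successful set must therefore fire at least $(\beta-\Phi_-)n/2$ more, and for small $\delta$ this exceeds $Cm/H$. Proposition 3(a) and (8) give the bound.

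**Upper bound.** Let $\theta$ be a small constant, and let $H$ be the largest power of two not exceeding $\theta/\sqrt\delta$. Then $|\nu-1|\le1/H$ by (8). Proposition 4 reveals $T\le2\sqrt\delta\,m$ edges and provides a set $S$ with
$$|S|\le C_\theta\,n\delta^{3/2}/\sqrt{\log(1/\delta)}.$$
This set supplies at least $c_0\delta m/\theta$ free out-stubs of fired vertices.

Restart the chain with fresh clocks. Among the vertices which fire later, count only those not incident with the $T$ revealed edges. At most $2T$ vertices are left out, and each would reach its threshold by time $u$ with probability at most $\Delta u$. By (9), summing over all vertices of the residual network,
$$\sum_vd_v^-\,\mathbb P(\mathrm{Bin}(d_v^+,u)\ge r_v)-mu=nf_\alpha(y^*(1-u))+o_p(n).$$
So while the chain runs, the number of free out-stubs of fired vertices is at least
$$c_0\delta m/\theta+nf_\alpha(y^*(1-u))-2\Delta^2Tu-o_p(n).\tag{10}$$

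Fix $y_1\in(y_+,y_c)$ with $\varphi(\alpha_c,y_1)>\beta$. On $[y_1,1]$ we have $f_{\alpha_c}(y)\ge c(y-y_c)^2$. By (8), this gives $f_\alpha(y^*(1-u))\ge cu^2-C\delta$ as long as $y^*(1-u)\ge y_1$. In this range, (10) divided by $n$ is at least
$$c\delta/\theta+cu^2-C\sqrt\delta\,u-C\delta-o_p(1)\ge(c/\theta-C')\delta-o_p(1),$$
where $c$ and $C'$ do not depend on $\theta$.

Fix $\theta<c/C'$. Then w.h.p. the chain runs until $y^*(1-u)=y_1$. By that time at least $n\varphi(\alpha,y_1)-2T-o_p(n)$ vertices have fired, which exceeds $\beta n$ when $\delta$ is small. ∎

### 5.2 Proof of Theorem 2

For large $n$, the graph is a $(\Delta,\gamma)$-network for some fixed $\gamma>0$, with $m\asymp n$ and $\nu=1+O(n^{-1/3})$. Since $k\le R_n(k)\le n$, we may assume that $n/k$ exceeds any given constant. For both bounds we shall choose
$$H\asymp(n/k)^{1/3}(\log(n/k))^{-1/6}.\tag{11}$$
Then $H$ and $m/H^3\asymp k\sqrt{\log H}$ are large. Also $H=o(n^{1/3})$ uniformly in $k$, so $|\nu-1|\le1/H$. It remains to show that $R_n(k)$ is of order $m/H$.

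For the upper bound, let $C$ be the constant of Proposition 3 for $\varepsilon/2$. Take the largest $H$ with $m/(CH^3\sqrt{\log H})>k$. Then (11) holds, and case (b) gives $R_n(k)<Cm/H$ with probability at least $1-\varepsilon/2$.

For the lower bound, let $C$ be the constant of Proposition 4 for $\theta=1$ and $\varepsilon/4$. Take the smallest $H\ge2$ with $Cm/(H^3\sqrt{\log H})\le k$. Again (11) holds. With probability at least $1-\varepsilon/4$, we obtain at most $k$ seeds and at least $c_0m/H^2$ free out-stubs of fired vertices.

Match such out-stubs one at a time, for $\lfloor am/H\rfloor$ steps, where $a\in(0,1)$ is a small constant. When a step reaches a relay with no previously matched stub, add its out-stubs to the supply. At most $4m/H$ vertices ever have a matched stub. So the supply has bounded increments, with conditional mean at least $-C'/H$.

Choose $a\le c_0/(2C')$. The drift then uses up at most half of the initial supply. By the maximal inequality for martingales, the supply runs out with probability
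$$O\Big(\frac{m/H}{(m/H^2)^2}\Big)=O(H^3/m),$$
which is at most $\varepsilon/4$. Otherwise the fired vertices own at least $\lfloor am/H\rfloor$ out-stubs, and so $R_n(k)\ge\lfloor am/H\rfloor/\Delta$. ∎
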